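# How Much of a Local Gain Survives Composition? The Exact Frontier of Safe Expert Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling expert estimates across depth can lower local error and still damage the output of a multi-step computation. We determine how much can be gained by a data-driven sharing rule that never does such damage. A rule is *safe* if composing its fitted experts is no worse than composing separate fits, for every target, route, and input. We study Gaussian linear experts of width $d$, with $H$ layers and $K$ call types, when all three grow, fitting noise is polynomially small, and $H\log K/d\to\alpha$. At targets that are tied across depth, norm preserving, and decorrelating, the largest fraction of local risk that a safe rule can remove converges to

$$\frac{4\tau}{(1+\tau)^2},\qquad\text{where }\tau\ge1\text{ solves }\quad \frac{\tau-\tau^{-1}}2-\log\tau=\alpha .$$

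An explicit rule attains this limit and passes the whole gain to the final output of every route. No measurable rule does better, even if it knows the tied target at which it will be judged. We also obtain the frontier when bounded harm is tolerated: keeping the entire local gain costs exactly a factor $\tau$ in worst-case final-output risk.

## 1 Introduction

A mixture-of-experts model executes a sequence of modules chosen by a router (Shazeer et al., 2017). When similar operations occur at several depths, their training information can be pooled (Csordás et al., 2024). If the operations coincide, pooling over $H$ layers divides estimation error by $H$. The learner does not know whether they coincide, and it is judged on the composed output.

Wang et al. (2026) showed that the local and final-output comparisons can disagree. For a fixed pooling projection and a common fixed propagation map, every strict local improvement survives only when the map is a scaled isometry on the discarded contrasts. Three features of a routed model lie outside that characterization. The amount of sharing is chosen from data, the downstream map consists of other fitted experts, and one set of experts must serve exponentially many routes. This leads to the following question.

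> *How much local error can a sharing rule remove while guaranteeing that no route through its fitted experts gets a worse final output?*

Classical shrinkage does not supply such a guarantee. Apply the locally dominating James–Stein coefficient of Wang et al. (2026, Appendix D.6) to one call type. Let one layer differ from the others by a rank-one matrix of squared norm $Hd^2q$, where $q$ is the variance of each fitted coefficient. The pooling coefficient tends to $1/2$, and the error on the affected input is about $Hd/4$ times that of separate fitting.

We answer the question in a high-dimensional limit. The answer depends only on the route entropy per unit of width, $\alpha=H\log K/d$.

**Contributions**

1. **An exact local-to-final frontier.** For every permitted inflation of final-output risk, we find the smallest attainable local risk (Theorem 1). With no inflation, the whole gain from sharing is available exactly when $\alpha=0$.

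2. **An optimal rule with an unrestricted guarantee.** The rule compares the separate and tied models on their worst route and input, and converts that discrepancy into a pooling strength. Its safety inequality holds for the actual matrix products, at every target, with no remainder term (Theorem 2).

3. **A converse for all rules.** A disagreement between layers can be hidden along an unknown route and aligned so that it accumulates at the output. We show that this forces every rule onto or above the frontier (Theorem 3). When route entropy greatly exceeds width, bounded harm permits no asymptotic gain (Corollary 4).

## 2 Related Work

**Expert sharing and harmful pooling.** The closest work is Wang et al. (2026). We use their layer-by-call-type roles, their linear estimation model with Gaussian noise, and their local-to-final question. Their exact terminal comparisons concern fixed rules and a common propagation map. Shen et al. (2026) assess whether one donor data set will harm one recipient's risk.

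**Shrinkage under several losses.** Brown (1975) and Shinozaki (1980) study simultaneous improvement under families of quadratic losses. Abu-Shanab et al. (2012) and Matsuda and Strawderman (2022) protect every linear combination of the columns of a mean matrix. For an $n\times p$ matrix with $n>p+1$, the latter obtain risk ratio $(p+1)/n$ at the origin. These losses are quadratic in the estimate, so they do not cover products of estimates. Optimizing risk near a hypothesis under a worst-case constraint goes back to Hodges and Lehmann (1952), Efron and Morris (1972), and Bickel (1984); see also Armstrong et al. (2024). Our criterion belongs to that tradition. We know of no earlier sharp frontier for composed estimates.

**Spiked matrices and hidden paths.** We use the spectral transition of Baik et al. (2005), in the form given by Benaych-Georges and Nadakuditi (2012), and the spherical-integral limit of Guionnet and Maïda (2005). Onatski et al. (2013) analyze the spiked likelihood ratio. Deriving eigenvalue tails from it is the tilting method of Guionnet and Husson (2020). The balance between entropy and evidence resembles the random energy model (Derrida, 1981) and hidden-path detection (Arias-Castro et al., 2008). Conditioned second moments are also an established method (Perry et al., 2020). Our converse needs more than undetectability, and the additional ingredient is Proposition 8.

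## 3 Routed Experts and Safe Sharing Rules

**Roles and data.** A role is a pair $(\ell,k)\in[H]\times[K]$ with target $A_{\ell k}\in\mathbb R^{d\times d}$. The separate fits are

$$Y_{\ell k}=A_{\ell k}+\sqrt q\,Z_{\ell k},$$

where all $N=HKd^2$ entries of $Z$ are independent standard Gaussians and $q$ is known. This is least squares with orthogonal designs, with $q$ equal to the noise variance divided by the sample size.

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix, or array. A bar averages over depth: $\bar E_{\ell k}=H^{-1}\sum_jE_{jk}$. Thus $\bar Y$ is the tied fit.

**Routes and risks.** A route $w=(w_i,\dots,w_j)$ selects a call type in each of $h=j-i+1$ consecutive layers, where $1\le h\le H$. Put $A_w=A_{jw_j}\cdots A_{iw_i}$. A *rule* $\widehat A$ is any measurable, possibly randomized, array-valued function of $Y$. For a unit input $x$, let

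$$R_{w,x}(\widehat A,A)=\mathbb E|\widehat A_wx-A_wx|^2,\qquad V_{w,x}(A)=\mathbb E|Y_wx-A_wx|^2 .$$

The local and worst-route risk ratios are

$$\rho_{\rm loc}(\widehat A,A)=\frac{\mathbb E|\widehat A-A|^2}{Nq},\qquad \rho_{\rm out}(\widehat A,A)=\sup_{w,x}\frac{R_{w,x}(\widehat A,A)}{V_{w,x}(A)} .$$

One-step routes have $V_{w,x}=dq$, so $\rho_{\rm loc}\le\rho_{\rm out}$. For $\Lambda\ge1$, a rule is **$\Lambda$-safe** if $\rho_{\rm out}(\widehat A,A)\le\Lambda$ for every $A\in\mathbb R^N$. It is *safe* if it is $1$-safe.

**Tied libraries.** An *orthogonal library* $B=(B_1,\dots,B_K)$ consists of orthogonal matrices. We identify it with the tied target $A_{\ell k}=B_k$. Nearby arrays are written

$$B[E]_{\ell k}=B_k(I+\sqrt q\,E_{\ell k}).$$

On a route, let $Q_\ell=B_{w_{\ell-1}}\cdots B_{w_i}$, with $Q_i=I$. The normalized first-order effect of $E$ is

$$\mathcal T_wE=h^{-1/2}\sum_{\ell=i}^jQ_\ell^\top E_{\ell w_\ell}Q_\ell .$$

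Reused errors can reinforce one another, so even correct tying need not help the output. The first-order worst-route risk ratio of the tied fit is

$$\kappa(B)=\max_{w,x}\ d^{-1}\,\mathbb E|(\mathcal T_w\bar Z)x|^2 .$$

A sequence of libraries is *decorrelating* if $\kappa(B)\to0$. Expanding the square gives

$$\mathbb E|(\mathcal T_w\bar Z)x|^2=\frac1{hH}\sum_{\ell,m}\mathbf 1\{w_\ell=w_m\}\operatorname{tr}(Q_mQ_\ell^\top)\langle Q_\ell x,Q_mx\rangle .$$

Hence $\kappa(B)\le1/H+\max|\operatorname{tr}P|/d$, where $P$ ranges over products of between $1$ and $H-1$ library elements.

For example, let $d$ be prime, $H<d$, and $g$ a primitive root modulo $d$. The permutation matrices of the operations $s\mapsto gs+b_k \pmod d$ have $\kappa\le1/H+1/d$, because each such product has one fixed point. For any $d\ge H$, a cyclic shift multiplied by arbitrary sign-diagonal matrices gives $\kappa=1/H$.

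**Assumption 1 (Asymptotic regime).** As $d\to\infty$,

$$H\to\infty,\qquad \frac{H\log K}{d}\to\alpha\in[0,\infty),\qquad H^3dq\to0,\qquad \log(1/q)=o(d).$$

The last two conditions ask for a sample size that is polynomially large and subexponential in the width. Assumption 1 implies $N=e^{o(d)}$.

## 4 The Exact Local-to-Final Frontier

For $\tau\ge1$, define

$$\mathsf I(\tau)=\frac{\tau-\tau^{-1}}2-\log\tau,\qquad \sigma(\tau)=\sqrt\tau+\frac1{\sqrt\tau}.$$

Set $\mathsf I=0$ and $\sigma=2$ on $[0,1]$. Both functions increase strictly on $[1,\infty)$, $\mathsf I$ is convex, and $\sigma$ is $1$-Lipschitz. Let $\tau_\alpha\ge1$ solve $\mathsf I(\tau_\alpha)=\alpha$, and put

$$\lambda_\Lambda(\tau)=\max\{\lambda\in[0,1]:(1-\lambda)^2+\tau\lambda^2\le\Lambda\}.$$

This coefficient is continuous and nonincreasing in $\tau\ge1$, and $\lambda_1(\tau)=2/(1+\tau)$.

**Theorem 1 (Exact frontier).** *Fix $\Lambda\ge1$. Suppose Assumption 1 holds, $K\to\infty$, and $H^5d^3q\to0$. For every decorrelating sequence of orthogonal libraries,*

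$$\inf_{\widehat A\ \Lambda\text{-safe}}\rho_{\rm loc}(\widehat A,B)\ \longrightarrow\ \bigl(1-\lambda_\Lambda(\tau_\alpha)\bigr)^2 .$$

*The same limit holds with $\rho_{\rm out}$ in place of $\rho_{\rm loc}$.*

For safe rules, the removable fraction of risk is therefore

$$\Gamma(\alpha)=\frac{4\tau_\alpha}{(1+\tau_\alpha)^2}.$$

It satisfies $1-\Gamma(\alpha)\sim(3\alpha/4)^{2/3}$ as $\alpha\to0$, and $\Gamma(\alpha)\sim2/\alpha$ as $\alpha\to\infty$. The limit in Theorem 1 vanishes exactly when $\Lambda\ge\tau_\alpha$, so $\tau_\alpha$ is the price of keeping the whole gain.

| Route entropy per width $\alpha$ | 0 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| Safe pooling strength $\lambda_1(\tau_\alpha)$ | 1 | 0.61 | 0.30 | 0.07 |
| Safely removable fraction $\Gamma(\alpha)$ | 1 | 0.84 | 0.51 | 0.14 |
| Inflation needed for the whole gain | 1 | 2.30 | 5.64 | 26.6 |

Theorem 1 follows from Theorem 2, with $\chi=0$ and $\varepsilon\downarrow0$, together with Theorem 3.

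## 5 A Rule That Attains the Frontier

Fix $\varepsilon\in(0,1)$, a cutoff $M\ge3$, and a sequence $\kappa_d\to0$. Let $\mathcal B$ be the set of orthogonal libraries with $\kappa(B)\le\kappa_d$. The rule has three steps.

1. **Scan the routes.** Draw independent standard Gaussian matrices $Z'_k$ and set $Y'_{\ell k}=\bar Y_{\ell k}-\sqrt{q/H}\,Z'_k$. This makes the noise in $Y-Y'$ independent across roles. Compute
$$S=\max_w\frac{\|Y_w-Y'_w\|}{\sqrt{h\,d\,q}} ,$$
where $h$ is the length of $w$.

2. **Choose the strength.** Let $\widehat\tau>1$ solve $\sigma(\widehat\tau)=\max\{S,2\}+\varepsilon$, and put $\widehat\lambda=\lambda_\Lambda(\widehat\tau)$.

3. **Pool or fall back.** Let $\mathcal A$ be the event that $S\le M$ and that some $B\in\mathcal B$ has $\max_{\ell,k}\|Y_{\ell k}-B_k\|\le M\sqrt{dq}$. Return
$$\widehat A=\begin{cases}(1-\widehat\lambda)Y+\widehat\lambda\bar Y&\text{on }\mathcal A,\\[2pt] \widetilde A:=\exp\!\bigl(-q/(|Y|^2+Nq)\bigr)\,Y&\text{otherwise.}\end{cases}$$

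For $\Lambda=1$ and $S\ge2$, pooling multiplies the differences between layers by $\sqrt{1-4/(S+\varepsilon)^2}$. The fallback is a very small shrinkage toward zero. Its strict improvement pays for the rare samples on which the scan is misleading.

**Theorem 2 (Safety and attained gain).** *Under Assumption 1, the following hold.*

*(a) For all sufficiently large $d$, the rule is $\Lambda$-safe.*

*(b) Fix $\chi\ge0$. Let $A=B[\Theta]$, where $B\in\mathcal B$, $\bar\Theta=0$, and $\max_w\|\mathcal T_w\Theta\|\le\chi\sqrt d$. If $M\ge\sigma(\tau_\alpha)+\chi+1$, then*

$$\rho_{\rm out}(\widehat A,A)\le\bigl(1-\lambda_\Lambda(\tau_+)\bigr)^2+\chi^2+o(1),\qquad\text{where }\sigma(\tau_+)=\sigma(\tau_\alpha)+\chi+2\varepsilon .$$

The rule does not know $B$. Part (b) shows that its gain persists when the layers differ by a small constant multiple of the noise level. The theorem allows bounded $K$. For $K=1$, which describes a looped model without routing, the whole gain is attainable safely.

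## 6 Why No Rule Can Do Better

**Theorem 3 (Converse).** *Fix $\Lambda\ge1$. Suppose $d,H,K\to\infty$, $H\log K/d\to\alpha<\infty$, and $H^5d^3q\to0$. For every sequence of orthogonal libraries $B$ and $\Lambda$-safe rules, which may depend on $B$,*

$$\liminf\rho_{\rm loc}(\widehat A,B)\ge\bigl(1-\lambda_\Lambda(\tau_\alpha)\bigr)^2 .$$

The proof plants a rank-one perturbation in each layer of a random route. The perturbations align at the output, where their squared size is $\tau$ times the separate risk. For a known route they would carry log-likelihood about $d\,\mathsf I(\tau)$. They remain hidden when this is below the route entropy $\alpha d$.

We then show that a rule retaining a fraction $\mu$ of the noise at $B$ retains the same fraction of the hidden signal. This holds however nonlinear the rule is. Its final-output risk ratio is consequently at least $\mu^2+\tau(1-\mu)^2-o(1)$, while its local ratio at $B$ is at least $\mu^2$.

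**Corollary 4 (No gain at large route entropy).** *Suppose $K\to\infty$, $\log K=o(d)$, $H\log K/d\to\infty$, and $d^8q\to0$. For every fixed $\Lambda$, all $\Lambda$-safe rules have $\liminf\rho_{\rm loc}(\widehat A,B)\ge1$ at every sequence of orthogonal libraries.*

## 7 Conclusion

Local gains from expert sharing can be carried through a composition of fitted experts without harming any route. In the regime studied here, the amount that can be carried is an explicit function of route entropy divided by width.

The results concern linear experts, isotropic Gaussian fitting noise, and routes chosen independently of that noise. Safety holds at all targets, whereas the sharp gain is computed at orthogonal tied libraries. We have not optimized the sample-size conditions, and we do not claim optimality for bounded $K$. The scan enumerates routes, so attaining the frontier in polynomial time remains open.

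## Appendix A. Linearization and Random-Matrix Estimates

**Overview.** This appendix records a product expansion and three spectral estimates. Constants $c,C>0$ may change between lines and depend only on fixed parameters. An event is *overwhelming* if it fails with probability at most $e^{-cd}$ for large $d$. We use Gaussian concentration for Lipschitz functions throughout. In particular, a standard Gaussian $d\times d$ matrix satisfies $\mathbb P(\|Z\|>2\sqrt d+t)\le e^{-t^2/2}$.

### A.1 Product expansion

The identity $B[E]_{\ell w_\ell}=Q_{\ell+1}(I+\sqrt q\,Q_\ell^\top E_{\ell w_\ell}Q_\ell)Q_\ell^\top$ telescopes along a route. Since $e^y-1-y\le y^2$ on $[0,1]$,

$$\bigl\|B_w^\top B[E]_w-I-\sqrt{hq}\,\mathcal T_wE\bigr\|\le qs^2\qquad\text{if }s:=\sum_\ell\|E_{\ell w_\ell}\|\le q^{-1/2}. \tag{1}$$

The linear map $\mathcal T_w$ has orthonormal rows. It therefore sends a standard Gaussian array to a standard Gaussian matrix.

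### A.2 Spiked matrices

Here $Z$ is one standard Gaussian $d\times d$ matrix and $x$ is uniform on the unit sphere. We use two published results.

**Spectral transition** (Benaych-Georges and Nadakuditi, 2012, Section 3.1). For fixed $s\ge0$, $\|se_1e_1^\top+Z/\sqrt d\|\to\sigma(s^2)$ in probability.

**Spherical integrals** (Guionnet and Maïda, 2005, Theorem 6). Let real symmetric matrices $P_d$ have a compactly supported limiting spectral law $\nu$ and convergent extreme eigenvalues, the largest tending to $z_0$. Put $g(z)=\int(z-y)^{-1}d\nu(y)$, defined at $z_0$ by its right limit. For $\theta>0$,

$$\frac1d\log\mathbb E_xe^{\theta d\,x^\top P_dx}\to\theta z-\frac12-\frac12\int\log\bigl(2\theta(z-y)\bigr)\,d\nu(y).$$

Here $z=z_0$ if $2\theta>g(z_0)$, and otherwise $z\ge z_0$ solves $g(z)=2\theta$.

Let $v\sim\mathcal N(0,\tau I_d)$ be independent of $x$ and $Z$. The likelihood ratio of $vx^\top+Z$ against $Z$ is

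$$\mathcal L_\tau(W)=\mathbb E_{x,v}\,e^{v^\top Wx-|v|^2/2}=(1+\tau)^{-d/2}\,\mathbb E_x\exp\Bigl(\frac{\tau|Wx|^2}{2(1+\tau)}\Bigr).$$

**Lemma 5.** *Fix $\eta>0$.*

*(i) Uniformly over deterministic matrices $P$, it is overwhelming that $\|P+Z\|/\sqrt d\ge\sigma(\|P\|^2/d)-\eta$.*

*(ii) For fixed $\tau>1$, $\ \mathbb P(\|Z\|\ge\sigma(\tau)\sqrt d)\le e^{-d(\mathsf I(\tau)-o(1))}$.*

*(iii) Uniformly for $\tau$ in a compact subset of $(0,\infty)$, it is overwhelming that $\mathcal L_\tau(vx^\top+Z)\le e^{d(\mathsf I(\tau)+\eta)}$.*

*Proof.* Let $m_d(s)=\mathbb E\|se_1e_1^\top+Z/\sqrt d\|$. By the spectral transition and concentration, $m_d(s)\to\sigma(s^2)$. The convergence is locally uniform because $m_d$ is $1$-Lipschitz. Also $m_d(s)\ge s=\sigma(s^2)-1/s$ for $s\ge1$. Hence $m_d(s)\ge\sigma(s^2)-o(1)$ uniformly in $s\ge0$.

For (i), rotate $P$ to a diagonal matrix with first entry $\|P\|$. Changing the signs of rows $2,\dots,d$ of $P$ leaves $\mathbb E\|P+Z\|$ unchanged. By convexity, this expectation is at least $\sqrt d\,m_d(\|P\|/\sqrt d)$. Concentration gives (i).

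Next, let $\nu$ be the Marchenko–Pastur law on $[0,4]$. At $z=(1+u)^2/u$ with $u\ge1$, it has

$$g(z)=\frac1{1+u},\qquad\int\log(z-y)\,d\nu(y)=\log u+\frac1u .$$

Consider deterministic $W_d$ such that $W_d^\top W_d/d$ has limiting law $\nu$ and $\|W_d\|/\sqrt d\to\sigma(\tau)$. Apply the spherical-integral limit with $2\theta=\tau/(1+\tau)$. Both cases give $z=(1+\tau)^2/\tau$, corresponding to $u=\max\{\tau,1/\tau\}$. Therefore

$$\frac1d\log\mathcal L_\tau(W_d)\to\frac12\Bigl(\tau-\log\tau-\log u-\frac1u\Bigr)=\mathsf I(\tau). \tag{2}$$

This also holds with $\mathcal L_{\tau_d}$ for $\tau_d\to\tau$, since the left side is Lipschitz in $\tau$ when $\|W_d\|=O(\sqrt d)$.

The bounded-Lipschitz distance between the singular-value distribution of $Z/\sqrt d$ and its limit is a $1/d$-Lipschitz function of $Z$. Its mean tends to zero by the Marchenko–Pastur theorem. It is therefore $o(1)$ outside an event of probability $e^{-d^{3/2}/2}$. By interlacing, the same holds after any rank-one perturbation.

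For (ii), work outside that event and suppose $\|Z\|\ge\sigma(\tau)\sqrt d$. Clipping the singular values at $\sigma(\tau)\sqrt d$ can only decrease $\mathcal L_\tau$. Thus (2) gives $\mathcal L_\tau(Z)\ge e^{d(\mathsf I(\tau)-o(1))}$ uniformly. Markov's inequality and $\mathbb E\mathcal L_\tau(Z)=1$ prove (ii).

For (iii), a subsequence argument applied to (2) gives $\eta'>0$ with the following property. For large $d$, the desired bound holds whenever the singular-value distribution is within $\eta'$ of its limit and the normalized norm is within $\eta'$ of $\sigma(\tau)$. The first condition was just shown to be overwhelming. So is the second: $|v|^2/d$ concentrates at $\tau$, and given $v,x$ the normalized norm concentrates at $m_d(|v|/\sqrt d)$. ∎

## Appendix B. Safety and Gain of the Rule

**Overview.** Section B.1 shows that the fallback strictly improves every route. Section B.2 compares pooling with the fallback sample by sample. Section B.3 combines them. Fix a route $w$ and a unit input $x$, and write $V=V_{w,x}(A)$.

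### B.1 The fallback

**Lemma 6.** *For $d$ above an absolute constant and every target,*

$$R_{w,x}(\widetilde A,A)\le\Bigl(1-\frac1{12\Omega}\Bigr)V,\qquad\text{where }\Omega=|A|^2/q+2N .$$

*Proof.* Rescale so that $q=1$. Put $F(Y)=Y_wx$, $r=|Y|^2$, and $\phi(r)=1-e^{-h/(r+N)}$. The fallback output is $(1-\phi(r))F(Y)$.

For a subset $J$ of the $h$ calls, let $V_J$ be the mean squared output when the calls in $J$ use $Z$ and the others use $A$. These outputs are orthogonal, so $V=\sum_{J\ne\emptyset}V_J$ and $V_\emptyset=|F(A)|^2$.

For a bounded function $\psi$, write $\psi_j=\mathbb E\psi(r+\chi^2_{2j})$, with an independent chi-square variable. Then

$$\mathbb E[\psi(r)F(Y)]=\psi_hF(A),\qquad \mathbb E[\psi(r)|F(Y)|^2]=\sum_J\psi_{2h-|J|}V_J .$$

To verify this, take $\psi(r)=e^{-tr/2}$ and $z=1/(1+t)$. Tilting by $\psi$ changes the law of $Y$ to $\mathcal N(zA,zI)$, and $\psi_j=z^j\psi_0$. Both identities follow from multilinearity. Uniqueness of Laplace transforms extends them to bounded $\psi$.

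Since $0\le\phi\le1$ and $\phi$ decreases,

$$\begin{aligned}R_{w,x}(\widetilde A,A)-V&=\sum_J(\phi^2-2\phi)_{2h-|J|}V_J+2\phi_hV_\emptyset\\&\le-\phi_{2h}V+\bigl[(\phi^2)_{2h}+2(\phi_h-\phi_{2h})\bigr]V_\emptyset .\end{aligned}$$

We have $\phi(r)\ge h/(2(r+N))$ and $\mathbb E(r+N)=\Omega$. Jensen's inequality gives $\phi_{2h}\ge h/(6\Omega)$.

The bounds $\phi\le h/(r+N)$ and $|\phi'|\le h/(r+N)^2$ show that the bracket is at most $5h^2\,\mathbb E(r+N)^{-2}$. Also $\Omega\le2(r+N)(1+|Z|^2/N)$, so $\mathbb E(r+N)^{-2}\le24/\Omega^2$. The bracket is thus at most $120h^2/\Omega^2$.

Let $x_\ell$ be the true input to call $\ell$, and let $P_\ell$ be the product of the later true operators. Then

$$V_{\{\ell\}}=|P_\ell|^2|x_\ell|^2,\qquad V_\emptyset\le\|P_\ell\|^2|A_{\ell w_\ell}|^2|x_\ell|^2 .$$

The last call has $P_\ell=I$, which gives $V\ge dV_\emptyset/\Omega$. Summing over calls and using Cauchy–Schwarz gives $V\ge h^2V_\emptyset/\Omega$. Hence $V\ge h\sqrt d\,V_\emptyset/\Omega$, and

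$$R_{w,x}(\widetilde A,A)-V\le-\frac{hV}\Omega\Bigl(\frac16-\frac{120}{\sqrt d}\Bigr).\qquad∎$$

### B.2 Pooling is rarely harmful

**Lemma 7.** *Uniformly over targets, routes, and unit inputs, the event*

$$\mathcal H=\mathcal A\cap\bigl\{|\widehat A_wx-A_wx|^2>\Lambda|\widetilde A_wx-A_wx|^2\bigr\}$$

*has probability at most $e^{-cd}$ for large $d$.*

*Proof.* Let $\mathcal G$ be the event that all $Z_{\ell k}$ and $Z'_k$ have norm at most $3\sqrt d$. It is overwhelming because $HK=e^{o(d)}$. If $\mathcal A\cap\mathcal G$ is empty, we are done.

Otherwise, one outcome in this intersection supplies a deterministic $B\in\mathcal B$ such that $A=B[\Theta]$ and $\max\|\Theta_{\ell k}\|\le(M+3)\sqrt d$. Multiply the noise matrices of type $k$ by $B_k^\top$ and keep their names. Then

$$Y=B[\Theta+Z],\qquad Y'=B[\bar\Theta+\bar Z-Z'/\sqrt H].$$

The array $Z^\circ=Z-\bar Z+Z'/\sqrt H$ is standard Gaussian. On $\mathcal G$, every array to which we apply (1) has blocks of norm $O(\sqrt d)$. The remainder, divided by $\sqrt{hdq}$, is then $O(\sqrt{H^3dq})=o(1)$. In particular,

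$$S=\max_{w'}\ d^{-1/2}\bigl\|\mathcal T_{w'}(\Theta-\bar\Theta)+\mathcal T_{w'}Z^\circ\bigr\|+o(1). \tag{3}$$

Define

$$b=\frac{(\mathcal T_w(\Theta-\bar\Theta))x}{\sqrt d},\qquad e=\frac{(\mathcal T_wZ)x}{\sqrt d},\qquad\bar e=\frac{(\mathcal T_w\bar Z)x}{\sqrt d}.$$

Here $b$ is deterministic and $e\sim\mathcal N(0,I/d)$. The norm $|\bar e|$ is $d^{-1/2}$-Lipschitz in $Z$, and $\mathbb E|\bar e|^2\le\kappa_d$. Fix $0<\eta\le\varepsilon/2$. By concentration, (3), and Lemma 5(i), it is overwhelming that

$$\bigl||e|-1\bigr|\le\eta,\qquad|\langle e,b\rangle|\le\eta|b|,\qquad|\bar e|\le\eta,\qquad S\ge\sigma(|b|^2)-\eta .$$

Work on this event and on $\mathcal A\cap\mathcal G$. Since $\sigma$ is nondecreasing and $1$-Lipschitz,

$$|b|^2+\varepsilon/2\le\widehat\tau\le(M+1)^2,\qquad\widehat\lambda\ge\frac2{1+\widehat\tau}\ge\frac2{(M+1)^2}.$$

After rotation by $B_w^\top$ and division by $\sqrt{hdq}$, the pooled output error is $(1-\widehat\lambda)e-\widehat\lambda b+\widehat\lambda\bar e+o(1)$. Consequently,

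$$\frac{|\widehat A_wx-A_wx|^2}{hdq}\le(1-\widehat\lambda)^2+\widehat\lambda^2|b|^2+C\eta\le\Lambda-\frac{2\varepsilon}{(M+1)^4}+C\eta, \tag{4}$$

where $C$ does not depend on $\eta$.

On $\mathcal A$ we have $|Y|^2\ge HKd/4$ and $|Y_wx|\le2$. Thus $|\widetilde A_wx-Y_wx|\le8q/d=o(\sqrt{hdq})$. The normalized fallback loss is therefore at least $1-C\eta$. For small enough $\eta$, this and (4) exclude $\mathcal H$. ∎

### B.3 Proof of Theorem 2

**Part (a).** Let $\Delta$ be the largest operator-norm distance from a target matrix to the orthogonal group. On $\mathcal A$ we have $|\widehat A_wx|\le(1+M\sqrt{dq})^H\le2$, so the loss is at most $9(1+\Delta)^{2H}$. By Lemma 6,

$$R_{w,x}(\widehat A,A)\le\Lambda V-\frac V{12\Omega}+9(1+\Delta)^{2H}\,\mathbb P(\mathcal H),\qquad\Omega\le\frac{3N(1+\Delta)^2}q .$$

It remains to show that the last term is at most $V/(12\Omega)$.

Suppose $\Delta\le1/(2H)$. The noise of the last call gives $V\ge dq(1-\Delta)^{2H}\ge dq/4$. Hence $V/(12\Omega)\ge e^{-o(d)}$, while the last term is $O(e^{-cd})$ by Lemma 7.

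Suppose $\Delta>1/(2H)$. Then $\sqrt{dq}=o(\Delta)$ uniformly. The event $\mathcal A$ forces $\sqrt q\,\|Z_{\ell k}\|\ge\Delta/2$ at a role attaining $\Delta$, so $\mathbb P(\mathcal H)\le e^{-\Delta^2/(32q)}$. Using noise at all calls gives $V\ge(dq)^h\ge q^H$. It suffices that

$$\frac{\Delta^2}{32q}\ge(2H+2)\Delta+(H+1)\log(1/q)+\log(324N).$$

The right side is $O(H\Delta)+o(Hd)$. On the left,

$$\frac{\Delta^2}q\ge\frac{H\Delta}{2H^2q}\qquad\text{and}\qquad\frac{\Delta^2}q\ge\frac{Hd}{4H^3dq}.$$

The inequality therefore holds for large $d$, uniformly in $\Delta$.

**Part (b).** There are at most $H^2K^H=e^{(\alpha+o(1))d}$ routes. By Lemma 5(ii) and a union bound, it is overwhelming that

$$\max_w\|\mathcal T_wZ^\circ\|\le(\sigma(\tau_\alpha)+\varepsilon/2)\sqrt d .$$

One-step routes give $\|\Theta_{\ell k}\|\le\chi\sqrt d$, so the proof of Lemma 7 applies with the given $B$. By (3), it is overwhelming that $S\le\sigma(\tau_\alpha)+\chi+\varepsilon$ and that $\mathcal A$ holds. Then $\widehat\lambda\ge\lambda_\Lambda(\tau_+)$ and $|b|\le\chi$. The first inequality in (4) bounds the normalized loss by $(1-\lambda_\Lambda(\tau_+))^2+\chi^2+C\eta$.

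The loss has bounded second moment, because $|\widehat A_wx|\le\max\{2,|Y_wx|\}$ and $\mathbb E|Y_wx|^4\le(1+C\sqrt{dq})^{4H}=O(1)$. The exceptional event thus contributes $O(e^{-cd})=o(q)$.

Finally, the single-call terms give $V\ge hdq(1-\chi\sqrt{dq})^{2H}=(1-o(1))hdq$. All bounds are uniform in $w,x$. Letting $\eta\downarrow0$ proves (b). ∎

## Appendix C. The Converse

**Overview.** Section C.1 constructs the hidden perturbation. Section C.2 shows that every rule responds to it linearly on average. Section C.3 converts this into a lower bound for the composed output.

Theorem 3 is trivial for $\alpha=0$. Assume $\alpha>0$ and fix $1<\tau<\tau_\alpha$. The hypotheses give $H=o(d)$ and $HK=e^{o(d)}$.

### C.1 A perturbation hidden along a route

Draw $\omega=(w,x,v)$ with independent components: $w$ uniform on $[K]^H$, $x$ uniform on the sphere, and $v\sim\mathcal N(0,\tau I_d)$. Define $G:\mathbb R^N\to\mathbb R^d$ by $GE=(\mathcal T_wE)x$. Let $\mathsf C$ be the orthogonal projection that subtracts the average over call types in each layer. Put

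$$\vartheta=G^\top v,\qquad\Theta=\mathsf C\vartheta .$$

Explicitly, with $\Xi_\ell=H^{-1/2}(Q_\ell v)(Q_\ell x)^\top$,

$$\vartheta_{\ell k}=\mathbf 1\{k=w_\ell\}\,\Xi_\ell,\qquad\Theta_{\ell k}=\bigl(\mathbf 1\{k=w_\ell\}-1/K\bigr)\Xi_\ell .$$

Thus $|\vartheta|^2=|v|^2$, $\ |\Theta-\vartheta|^2=|v|^2/K$, and $G\Theta=(1-1/K)v$.

The call $w_\ell$ is independent of $x$, $v$, and the earlier calls, which determine $\Xi_\ell$. The layers of $\Theta$ are therefore martingale differences. Since $\Xi_\ell$ has covariance $\tau I/(Hd)$,

$$\mathbb E[\Theta\Theta^\top]=\frac{\tau d}N\,\mathsf C. \tag{5}$$

At the target $B[\Theta]$, the data can be written $Y=B[W]$ with $W=\Theta+Z$. Write the rule as $\widehat A=B[f(W)]$, suppressing any independent randomization.

The symbols $\mathbb P_\theta,\mathbb E_\theta$ refer to $W=\theta+Z$ with $\theta$ fixed, and $L_\theta(W)=e^{\langle\theta,W\rangle-|\theta|^2/2}$. Expectations without a subscript also average over $\omega$.

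### C.2 Every rule responds linearly

**Proposition 8.** *Suppose $\mathbb E_0|f|^2=O(N)$ and $\mathbb E|Gf(W)|^2\le e^{o(d)}$. With $\mu=\mathbb E_0\langle f,W\rangle/N$,*

$$\mathbb E\langle v,Gf(W)\rangle=\tau\mu d+o(d).$$

*Proof.* Set $\delta=1/(32\tau)$ and $\eta=\delta(\alpha-\mathsf I(\tau))/4$. Let $\omega'$ be an independent copy of $\omega$, and mark its associated objects by primes. Let $p$ be the fraction of layers on which $w$ and $w'$ agree. Then $\mathbb Ep=1/K$, and for each fixed $t>0$,

$$\mathbb P(p\ge t)\le2^HK^{-tH}\le e^{-cd}. \tag{6}$$

**Step 1: a typical set.** For $J\subseteq[H]$, let $\vartheta_J$ retain only the layers in $J$, and put $\mathcal L^w_J=\mathbb E_{x,v}L_{\vartheta_J}$. For nonempty $J$,

$$\mathcal L_J^w=\mathcal L_{\tau|J|/H}(W_J),\qquad W_J=|J|^{-1/2}\sum_{\ell\in J}Q_\ell^\top W_{\ell w_\ell}Q_\ell .$$

Let $\mathcal E_\omega$ be the set of $W$ for which all of the following hold:

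- $|v|^2\le2\tau d$;
- $L_\Theta\le e^{\eta d}L_\vartheta$;
- $\mathcal L_J^w\le\exp\{d(\mathsf I(\tau)|J|/H+\eta)\}$ whenever $|J|\ge\delta H$.

Consider first $W=\vartheta+Z$. The first condition is overwhelming by concentration, and the second by Markov's inequality. Under this law, $W_J$ is $\sqrt{|J|/H}\,vx^\top$ plus a standard Gaussian matrix. The third condition follows from Lemma 5(iii), the convexity bound $\mathsf I(t\tau)\le t\,\mathsf I(\tau)$ for $t\le1$, and a union bound over $2^H=e^{o(d)}$ sets. Hence $\mathbb E\,\mathbb P_\vartheta(\mathcal E_\omega^c)\le e^{-c_1d}$ for some $c_1>0$.

We transfer this bound to two other laws. In layer $\ell$, let $\mathsf P$ project the call-type index onto the span of $e_{w_\ell}$ and the all-ones vector. Membership in $\mathcal E_\omega$ depends on $W$ only through $\mathsf PW$. By Cauchy–Schwarz, every shift $u$ satisfies

$$\mathbb P_{\vartheta+u}(\mathcal E_\omega^c)\le\mathbb P_\vartheta(\mathcal E_\omega^c)^{1/2}\,e^{|\mathsf Pu|^2/2}.$$

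The projection of $e_{w'_\ell}-\mathbf 1/K$ has squared norm at most $1$ if $w'_\ell=w_\ell$, and equal to $1/(K(K-1))$ otherwise. So $|\mathsf P\Theta'|^2\le(p+1/K)|v'|^2$.

Take $u=\Theta-\vartheta$ or $u=\Theta-\vartheta+\Theta'$. By (6) and $K\to\infty$, it is overwhelming that $|\mathsf Pu|^2\le c_1d/2$. Averaging gives

$$\mathbb E\,\mathbb P_\Theta(\mathcal E_\omega^c)+\mathbb E\,\mathbb P_{\Theta+\Theta'}(\mathcal E_\omega^c)\le e^{-cd}. \tag{7}$$

Now define

$$\Psi(W)=\mathbb E_\omega\bigl[\vartheta\,L_\Theta(W)\mathbf 1_{\mathcal E_\omega}(W)\bigr],\qquad U=\langle\vartheta,\vartheta'\rangle,\qquad X=\langle\Theta,\Theta'\rangle .$$

We will show that $\Psi$ is close to $(\tau d/N)W$. Its second moment is

$$\mathbb E_0|\Psi|^2=\mathbb E\Bigl[U\ \mathbb E_0\bigl(L_\Theta L_{\Theta'}\mathbf 1_{\mathcal E_\omega}\mathbf 1_{\mathcal E_{\omega'}}\bigr)\Bigr]. \tag{8}$$

**Step 2: routes that agree often.** Fix $w,w'$ with agreement set $J$, where $|J|\ge\delta H$. On the typical sets, $|U|\le2\tau d$ and $L_\Theta L_{\Theta'}\le e^{2\eta d}L_\vartheta L_{\vartheta'}$. Use these bounds, retain only the restriction on $\mathcal L^w_J$, and average over $x,v,x',v'$.

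Outside $J$, the two routes use disjoint roles. Integrating those roles replaces $\mathcal L^w_{[H]}\mathcal L^{w'}_{[H]}$ by $\mathcal L_J^w\mathcal L_J^{w'}$. The retained restriction bounds the first factor, and the second has mean one. The contribution of $\{p\ge\delta\}$ to (8) is therefore at most, in absolute value,

$$2\tau d\sum_{|J|\ge\delta H}K^{-|J|}\,e^{d(\mathsf I(\tau)|J|/H+3\eta)}\le e^{-\eta d+o(d)}.$$

**Step 3: routes that agree rarely.** Put $a_\ell=\langle\Xi_\ell,\Xi'_\ell\rangle$ and $i_\ell=\mathbf 1\{w_\ell=w'_\ell\}$. Then

$$U=\sum_\ell i_\ell a_\ell,\qquad X=\sum_\ell(i_\ell-1/K)a_\ell .$$

Given the routes, $Ha_\ell/\tau$ is distributed as $\langle g,g'\rangle y$. Here $g,g'$ are standard Gaussian vectors, $y$ is a coordinate of a uniform unit vector, and all three are independent. The even moments of $\sqrt d\,y$ are at most the Gaussian ones, so

$$\mathbb E\bigl[e^{\pm Ha_\ell/(2\tau)}\mid w,w'\bigr]=\mathbb E(1-y^2/4)^{-d/2}\le\mathbb Ee^{dy^2/4}\le\sqrt2 .$$

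If $p<\delta$ and $K\ge1/\delta$, then $\sum_\ell|i_\ell-1/K|\le H/(16\tau)$. Jensen's and Minkowski's inequalities give, respectively,

$$\mathbb E[e^{8|X|}\mid w,w']\le3\quad\text{on }\{p<\delta\},\qquad\mathbb E[U^8\mid w,w']\le Cp^8. \tag{9}$$

The terms of $X$ are martingale differences with fourth moments at most $C/(KH^4)$. Burkholder's inequality gives

$$\mathbb EX^4\le C/(H^2K). \tag{10}$$

We have $\mathbb E_0(L_\Theta L_{\Theta'}\mathbf 1_{\mathcal E_\omega^c})=e^X\,\mathbb P_{\Theta+\Theta'}(\mathcal E_\omega^c)$. By (7), (9), and Cauchy–Schwarz, removing the indicators from (8) on $\{p<\delta\}$ costs $O(e^{-cd})$. The symmetry $v\mapsto-v$ then yields

$$\mathbb E_0|\Psi|^2=\mathbb E[U\sinh X;\,p<\delta]+O(e^{-cd}).$$

Since $|\sinh X-X|\le|X|^3e^{|X|}$, Hölder's inequality with (9) and (10) gives

$$\mathbb E\bigl[|U|\,|\sinh X-X|;\,p<\delta\bigr]\le C(\mathbb EX^4)^{3/4}(\mathbb Ep^4)^{1/4}\le\frac C{H^{3/2}K}.$$

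Also $\mathbb E[|UX|;\,p\ge\delta]=O(e^{-cd})$ by (6), (9), and (10).

For the leading term, apply Cauchy–Schwarz and (5) to each row of $\mathbb E[\vartheta\Theta^\top]$:

$$\mathbb E[UX]=\bigl|\mathbb E[\vartheta\Theta^\top]\bigr|^2\le\frac{\tau d}N\,\mathbb E|\vartheta|^2=\frac{\tau^2d^2}N=\frac{\tau^2}{HK}.$$

As $H\to\infty$ and $HK=e^{o(d)}$, we conclude that $\mathbb E_0|\Psi|^2\le(1+o(1))\tau^2d^2/N$.

**Step 4: conclusion.** By (7),

$$\mathbb E_0\langle\Psi,W\rangle=\mathbb E\langle\vartheta,\Theta+Z\rangle+o(1)=(1-1/K)\tau d+o(1).$$

Since $\mathbb E_0|W|^2=N$, expanding the square gives

$$\mathbb E_0\Bigl|\Psi-\frac{\tau d}NW\Bigr|^2=o(d^2/N).$$

Cauchy–Schwarz now yields $\mathbb E_0\langle f,\Psi\rangle=\tau\mu d+o(d)$. The left side equals $\mathbb E[\langle v,Gf\rangle\mathbf 1_{\mathcal E_\omega}]$. Removing this indicator costs $o(1)$, by (7), Hölder's inequality, and $\mathbb E|Gf|^2\le e^{o(d)}$. ∎

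### C.3 Proofs of Theorem 3 and Corollary 4

**Consequences of one-step safety.** At $\Theta=0$, safety gives $\mathbb E_0|f|^2\le\Lambda N$. By Cauchy–Schwarz,

$$\mu^2\le\mathbb E_0|f|^2/N=\rho_{\rm loc}(\widehat A,B)\le\Lambda. \tag{11}$$

Let $D=G(f-\Theta)$. Given $\omega$, apply one-step safety at each role $(\ell,w_\ell)$ with input $Q_\ell x$. Minkowski's inequality gives $\mathbb E|D|^2\le\Lambda Hd$. Thus Proposition 8 applies.

**The linearized error.** Put $\xi=G\mathsf CZ$. Given $w,x$, the vectors $v/\tau-\xi$ and $W=\mathsf CG^\top v+Z$ are jointly Gaussian with cross-covariance $G\mathsf C-G\mathsf C=0$. They are therefore independent, and

$$\mathbb E\langle\xi,Gf\rangle=\tau^{-1}\,\mathbb E\langle v,Gf\rangle=\mu d+o(d).$$

Set $\zeta=(\mu-1)v+\mu\xi$ and $\varrho=\mu^2+\tau(1-\mu)^2\ge1/2$. Using $G\Theta=(1-1/K)v$ and the independence of $v$ and $\xi$,

$$\mathbb E|\zeta|^2\le\varrho d,\qquad\mathbb E\langle\zeta,D\rangle=\varrho d+o(d). \tag{12}$$

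**The actual error.** With $A=B[\Theta]$, define

$$D^*=B_w^\top(\widehat A_w-A_w)x/\sqrt{Hq}.$$

Every target matrix has norm at most $a=1+\sqrt{q/H}\,|v|$. Given $\omega$, the separate risk $V_\ell$ after $\ell$ calls obeys

$$V_\ell\le a^2V_{\ell-1}+dq(a^2+dq)^{\ell-1},\qquad V_0=0.$$

Hence $V_{w,x}(A)\le Hdq\exp(2\sqrt{Hq}\,|v|+Hdq)$. Apply safety on the full route and average over $\omega$. Since $Hdq\to0$,

$$\mathbb E|D^*|^2\le(1+o(1))\Lambda d. \tag{13}$$

**Comparing the two errors.** Let $s=\sum_\ell(\|f_{\ell w_\ell}\|+\|\Theta_{\ell w_\ell}\|)$. Summing one-step safety over a basis gives $\mathbb E[|f_{\ell k}-\Theta_{\ell k}|^2\mid\omega]\le\Lambda d^2$. So $\mathbb Es^2\le CH^2d^2$.

Put $\beta=(H^5d^3q)^{-1/8}\to\infty$ and $s_0=\beta H^{3/2}d$. Then $\sqrt q\,s_0\to0$ and $\mathbb P(s>s_0)\le C/(H\beta^2)$. On $\{s\le s_0\}$, (1) gives

$$|D^*-D|\le\sqrt{q/H}\,s_0^2=\sqrt d/\beta^2 .$$

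The vector $\zeta$ is Gaussian with bounded covariance. Splitting at $|\zeta|^2=Cd$ gives $\mathbb E[|\zeta|^2;\,s>s_0]\le Cd/(H\beta^2)+e^{-cd}$. Together with $\mathbb E|D|^2\le\Lambda Hd$, this yields

$$\mathbb E\bigl[|\zeta||D|;\,s>s_0\bigr]\le Cd/\beta+o(1)=o(d).$$

Combining these estimates with (12) and (13),

$$\varrho d\le\mathbb E\bigl[|\zeta||D^*|\bigr]+o(d)\le\sqrt{\varrho\Lambda}\,d+o(d).$$

Therefore $\mu^2+\tau(1-\mu)^2\le\Lambda+o(1)$.

If $\lambda_\Lambda(\tau)<1$, it is the larger root of $(1-\lambda)^2+\tau\lambda^2=\Lambda$, so $\mu\ge1-\lambda_\Lambda(\tau)-o(1)$. By (11),

$$\liminf\rho_{\rm loc}(\widehat A,B)\ge(1-\lambda_\Lambda(\tau))^2 .$$

This bound is trivial if $\lambda_\Lambda(\tau)=1$. Letting $\tau\uparrow\tau_\alpha$ proves Theorem 3. ∎

**Proof of Corollary 4.** Fix $\alpha>0$ and divide the layers into consecutive blocks of length $\lfloor\alpha d/\log K\rfloor$. This length tends to infinity and is $o(\min\{d,H\})$, so a vanishing fraction of the layers is left over.

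Fix the targets outside one block at $B$ and treat their data as independent randomization. The rule then restricts to a $\Lambda$-safe rule on that block. Apply Theorem 3 to the block with the smallest local risk. This gives $\liminf\rho_{\rm loc}(\widehat A,B)\ge(1-\lambda_\Lambda(\tau_\alpha))^2$, and the right side tends to $1$ as $\alpha\to\infty$. ∎
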